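# Sharp thresholds for the sign condition in the maximum principle for mean-field forward-backward systems with delay, and an application to finance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle of Hao and Meng assumes that the derivative $k$ of the generator $f$ with respect to the law of $Y$ is positive. This makes the multiplier $\Gamma$ of the generator positive. We determine how far the assumption can be weakened in terms of the distribution of $k$, given $|f_z|\le\kappa$ with $\kappa>0$.

For general dependence on the law, no lower bound in stochastic order that allows negative values is sufficient, on any horizon. The answer changes if $f$ depends on $Y$'s law only through the mean and $f_y$ is deterministic. For every compactly supported lower bound we then find the exact horizon up to which $\Gamma>0$ is guaranteed. A test against inverse gamma laws decides when this horizon is infinite. In the same class, if $k$ has mean at least $m>0$ and standard deviation at most $\varsigma>0$, positivity is guaranteed on all horizons exactly when
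$$m\ \ge\ \tfrac12\kappa^2+\tfrac32(\kappa\varsigma)^{2/3}.$$
Up to these thresholds we obtain the maximum principle for delayed systems with uncontrolled diffusion and arbitrary control set. Beyond them we construct problems in which every optimal control maximizes the Hamiltonian, instead of minimizing it, on a set of positive measure. We apply the results to the monotonicity of recursive utilities with envy.

**Key words:** Stochastic maximum principle; mean-field BSDE; comparison theorem; convex order; inverse gamma law

**MSC classification:** 93E20; 60H10; 60E15

## 1 Introduction

Consider the scalar control system
$$
\begin{cases}
dX^v(t)=b(t,X^v(t),X^v(t-l),P_{X^v(t)},v(t))\,dt+\sigma(t,X^v(t),X^v(t-l),P_{X^v(t)},v(t))\,dW_t,\\
-dY^v(t)=f(t,X^v(t),X^v(t-l),Y^v(t),Z^v(t),P_{(X^v(t),Y^v(t))},v(t))\,dt-Z^v(t)\,dW_t,\\
Y^v(T)=\Phi(X^v(T),P_{X^v(T)}),
\end{cases}\tag{1.1}
$$
with a given continuous initial path on $[-l,0]$. The cost $J(v)=Y^v(0)$ is minimized over controls with values in an arbitrary set $U\subset\mathbb R$.

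Let $u^*$ be optimal and put $\Xi^*(t)=(X^*(t),X^*(t-l),Y^*(t),Z^*(t))$. With hats denoting an independent copy, set
$$k(t)=(\partial_\mu f)_2\big(t,\widehat\Xi^*(t),P_{(X^*(t),Y^*(t))},\widehat u^*(t);X^*(t),Y^*(t)\big).$$
Hao and Meng [12, Theorem 5.1] assume $k>0$. They use this only to show that the *multiplier*
$$d\Gamma=\big(f_y\Gamma+\widehat E[k\widehat\Gamma]\big)dt+f_z\Gamma\,dW,\qquad\Gamma(0)=1,\tag{1.2}$$
is positive, and their argument also covers $k\ge0$. A spike variation gives an inequality in which $f$ carries the weight $\Gamma$. The sign of $\Gamma$ therefore decides whether the Hamiltonian is minimized or maximized. Our aim is to find out how much negativity of $k$ can be tolerated. Three lines of work bear on this.

First, without dependence on the law of $Y$, the multiplier is a stochastic exponential and its sign is automatic. This is the situation in Peng [17] and Hu [13], and in the recent principle of F. Li [14] for delayed recursive systems. For delayed systems with non-recursive costs, see [16] and [9].

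Second, the comparison theorems for mean-field BSDEs of Buckdahn, Li and Peng [4] and of J. Li, Liang and Zhang [15] assume monotonicity in the mean-field variable. An example in [4] shows that comparison at intermediate times can fail without it. Positivity of $\Gamma$ concerns time zero only, so that example does not settle our question. One can also keep $\Gamma$ inside the Hamiltonian, as in [1], which leaves its sign undecided. For mean-field control with quadratic generators, see [3].

Third, the normalized multiplier will turn out to satisfy an equation that, with constant coefficients, is the wealth model of Bouchaud and Mézard [2]. Its stationary law is Dufresne's perpetuity [6]. The observation that mean reversion prevents welfare weights from concentrating appears in economics in Farhi and Werning [8].

Two obstacles have to be overcome.

(i) It is not enough that $k$ be positive on average. The term $f_z\Gamma\,dW$ concentrates $\Gamma$ on rare events, and $k$ may be negative on exactly those events. This weakens the mean-field term, which in turn allows more concentration. We control this feedback by an estimate in convex order (Lemma 3.2).

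(ii) The worst $k$ depends on the rank of $\Gamma$ in its own distribution. It has to be realized by a problem whose coefficients are deterministic and smooth in the state.

To state the results, fix $\kappa>0$ and assume $|f_z|\le\kappa$ throughout. Let $F$ be the distribution function of a compactly supported law, and consider the hypothesis
$$(P\otimes\widehat P)(k(t)\le r)\le F(r)\quad\text{for all }r\text{ and a.e. }t.\tag{D$_F$}$$
The condition $k\ge0$ corresponds to the Dirac mass at $0$. We say that a problem is of **class (M)** if two conditions hold:

- $f$ depends on $P_{(X,Y)}$ only through $P_X$ and $E[Y]$;
- $f_y$ is deterministic along the optimal trajectory, as it is for linear discounting.

Our results are as follows.

1. For general dependence on the law, (D$_F$) is insufficient on every horizon as soon as $F(0-)>0$ (Theorem 5.1).
2. In class (M), (D$_F$) guarantees $\Gamma>0$ if and only if $T\le T_F$. The number $T_F$ is defined by one explicit McKean–Vlasov equation (Theorem 5.2).
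3. If $F(0-)>0$, then $T_F=\infty$ if and only if, for some $\alpha>0$,
$$\int_0^1\frac{F^{-1}(u)}{I_{\alpha+1}^{-1}(u)}\,du\ \ge\ \frac{\kappa^2}{2}.\tag{1.3}$$
Here $I_{\alpha+1}$ is the gamma distribution function with shape $\alpha+1$ and scale $1$ (Theorem 5.3).
4. In class (M), bounds on the mean and variance of $k$ lead to an elementary critical horizon and to the threshold in the abstract (Theorem 5.4).

Two points should be kept in mind.

a) The statements about $\Gamma$ involve only (1.2), so they hold whether or not $\sigma$ is controlled. We pass from $\Gamma>0$ to the maximum principle only when $\sigma$ is uncontrolled. We do not use the adjoint equations for $p$ and $P$ in [12]. Our counterexamples violate the Hamiltonian inequality of [12] for every choice of adjoint processes.

b) Sharpness is meant over the class: beyond a threshold, some problem in the class fails. Outside class (M) we also give a sufficient condition that allows negative $k$ (Proposition 5.5), but we do not claim that it is sharp.

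Section 2 collects notation and facts on rearrangements. Section 3 formulates the problem and estimates the multiplier. Section 4 expands the cost, and Section 5 proves the main results. Section 6 contains the application. One auxiliary lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 Function spaces

We use the augmented filtration of a one-dimensional Brownian motion $W$, so that $J(v)$ is a number. The spaces $\mathcal S^\beta$ and $\mathcal H^\beta$ consist of the progressively measurable processes for which $\sup_t|\psi(t)|$, respectively $(\int_0^T|\psi|^2dt)^{1/2}$, belongs to $L^\beta$. Derivatives with respect to a measure are taken in the sense of Lions. We write
$$\mathcal E(t)=\exp(\kappa W_t-\kappa^2t/2).$$

### 2.2 A rearrangement functional

Let $F^{-1}$ be the quantile function of $F$, extended by continuity at $0$. Let $Q_\xi$ be the quantile function of an integrable random variable $\xi$. Define
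$$\mathcal R(\xi)=\int_0^1F^{-1}(u)\,Q_\xi(1-u)\,du.$$
This is $E[k\xi]$ when $k$ has law $F$ and is ordered oppositely to $\xi$.

Let $[-L,L]$ be any interval containing the support of $F$. The functional $\mathcal R$ is positively homogeneous. It is $L$-Lipschitz for the 1-Wasserstein distance, and hence on $L^1$.

Call $\xi$ a *density* if $\xi\ge0$ and $E\xi=1$. Since $F^{-1}(u)=L-\int_{-L}^L\mathbf 1_{\{F(r)\ge u\}}dr$, every density satisfies
$$\mathcal R(\xi)=L-\int_{-L}^L\Lambda_\xi(F(r))\,dr,\tag{2.1}$$
where
$$\Lambda_\xi(\pi):=\int_0^\pi Q_\xi(1-u)\,du=\inf_{x\ge0}\big\{\pi x+E(\xi-x)^+\big\}.\tag{2.2}$$
The last equality is the standard formula for expected shortfall [18]. It follows that, for densities,
$$E(\xi-x)^+\le E(\xi'-x)^+\ \ \forall x\ge0\quad\Longrightarrow\quad\Lambda_\xi\le\Lambda_{\xi'}\ \text{ and }\ \mathcal R(\xi)\ge\mathcal R(\xi').\tag{2.3}$$

### 2.3 Inverse gamma laws

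For a continuous deterministic function $\theta\ge0$, consider
$$dG=\theta(t)(1-G)\,dt+\kappa G\,dW.\tag{2.4}$$
A solution started from a density remains a density. For constant $\theta>0$, let $G^\theta$ be the solution with $G^\theta(0)=1$, and put
$$D_\theta=\theta\int_0^\infty e^{-\theta s}\mathcal E(s)\,ds,\qquad\alpha=\frac{2\theta}{\kappa^2}.$$

Let $\gamma_\nu$ be a gamma variable of shape $\nu$ and scale $1$, with distribution function $I_\nu$. Dufresne's identity [6] states that, for $\lambda>0$, the integral $\int_0^\infty e^{\kappa W_s-\lambda s}ds$ has the law of $2/(\kappa^2\gamma_{2\lambda/\kappa^2})$. Hence $D_\theta$ is a density with the law of $\alpha/\gamma_{\alpha+1}$, and
$$Q_{D_\theta}(1-u)=\alpha/I_{\alpha+1}^{-1}(u).$$
In particular, (1.3) is the inequality $\mathcal R(D_\theta)\ge\theta$.

**Lemma 2.1.**

i) $\mathcal R(G^\theta(t))\ge\mathcal R(D_\theta)$ for all $t$. As $t\to\infty$, the law of $G^\theta(t)$ converges to that of $D_\theta$ in the 1-Wasserstein distance.

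ii) The map $\theta\mapsto\mathcal R(D_\theta)$ is continuous on $(0,\infty)$ and tends to $F^{-1}(0)$ as $\theta\downarrow0$.

**Proof.** Variation of constants gives
$$G^\theta(t)=e^{-\theta t}\mathcal E(t)+\theta\int_0^te^{-\theta(t-s)}\frac{\mathcal E(t)}{\mathcal E(s)}\,ds.$$
Reverse the Brownian increments on $[0,t]$. This shows that $G^\theta(t)$ has the law of
$$e^{-\theta t}\mathcal E(t)+\theta\int_0^te^{-\theta s}\mathcal E(s)\,ds=E[D_\theta\mid\mathcal F_t].$$
Part i) follows from Jensen's inequality, (2.3) and martingale convergence.

The law of $D_\theta$ is weakly continuous in $\theta$, is carried by $[0,\infty)$ and has constant mean. It is therefore continuous in the 1-Wasserstein distance. As $\theta\downarrow0$, we have $\alpha/\gamma_{\alpha+1}\to0$ in probability. Thus, for every $\pi>0$,
$$1-\Lambda_{D_\theta}(\pi)=\int_0^{1-\pi}Q_{D_\theta}(u)\,du\to0.$$
Now use (2.1). $\Box$

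## 3 Formulation

A control is admissible if it is progressively measurable, takes values in $U$, and belongs to every $\mathcal S^\beta$. We assume:

**(H1)** The coefficients are deterministic, measurable in $t$, of linear growth, and uniformly Lipschitz in $v$.

**(H2)** They are differentiable in $(x,x',y,z)$ and in the measure. These derivatives are bounded and Lipschitz in all arguments other than $(t,v)$, uniformly in $(t,v)$.

These are the first-order assumptions of [12]. Our counterexamples also satisfy the second-order assumption (H3.3) of that paper.

### 3.1 Adjoint equations

Derivatives are evaluated along the optimal trajectory. For a derivative in the measure, $\widehat b_\nu$ means that the auxiliary variable carries the hat. In $\widehat b^*_\nu$ the two copies are exchanged. Thus $k=\widehat f^*_{\mu_2}$.

Since $\|\widehat E[k\widehat\xi]\|_2\le\|k\|_2\|\xi\|_2$, equation (1.2) has a unique solution in $\mathcal S^2$ whenever $\sup_t\|k(t)\|_2<\infty$. We shall use it in this generality.

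Put $\mathsf H=pb+q\sigma+\Gamma f$. The adjoint of the forward state is the linear anticipated mean-field BSDE
$$
\begin{aligned}
-dp(t)&=\Big\{\mathsf H_x(t)+E^{\mathcal F_t}[\mathsf H_{x'}(t+l)]\mathbf 1_{\{t\le T-l\}}
+\widehat E\big[\widehat p\,\widehat b^*_\nu+\widehat q\,\widehat\sigma^*_\nu+\widehat\Gamma\widehat f^*_{\mu_1}\big](t)\Big\}dt-q(t)\,dW_t,\\
p(T)&=\Gamma(T)\Phi_x+\widehat E[\widehat\Gamma(T)\widehat\Phi^*_\nu].
\end{aligned}\tag{3.1}
$$
It has a unique solution in $\mathcal S^2\times\mathcal H^2$ by the usual contraction argument; see [10].

**Lemma 3.1.** Let $\Gamma_n$ and $\Gamma$ solve (1.2) with the same $f_y,f_z$ and with kernels $k_n$ and $k$. Suppose the kernels are bounded in $L^2$ uniformly in $n$ and $t$, and $\|k_n(t)-k(t)\|_2\to0$ for a.e. $t$. Then $\sup_t\|\Gamma_n(t)-\Gamma(t)\|_2\to0$.

**Proof.** The function $e_n(t)=E|\Gamma_n(t)-\Gamma(t)|^2$ satisfies
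$$e_n(t)\le C\int_0^te_n\,ds+C\int_0^T\|k_n-k\|_2^2\,ds.$$
Apply dominated convergence and Gronwall's lemma. $\Box$

### 3.2 Estimates for the multiplier

In class (M), the kernel $k$ depends on $\widehat\omega$ only. We identify it with a process on $\Omega$, namely the derivative of $f$ with respect to $E[Y]$. Multiplication by the deterministic factor $\exp(-\int_0^tf_y\,ds)$ reduces (1.2) to
$$d\Gamma=E[k\Gamma]\,dt+c\,\Gamma\,dW,\qquad\Gamma(0)=1,\qquad|c|\le\kappa.\tag{3.2}$$

Put $M=E\Gamma$. On any interval $[0,t_1]$ where $M>0$, the process $\eta=\Gamma/M$ satisfies
$$d\eta=\vartheta(t)(1-\eta)\,dt+c\,\eta\,dW,\qquad\vartheta=E[k\eta]=\dot M/M.\tag{3.3}$$
We shall use the following observation.

**(P)** *If $\vartheta\ge0$ a.e. on every such interval, then $M\ge1$ and $\Gamma>0$ on all of $[0,T]$.*

Indeed, $M$ is then nondecreasing as long as it is positive, so it never vanishes. The drift in (3.2) is therefore nonnegative. By variation of constants, $\Gamma$ is at least the stochastic exponential of $\int c\,dW$.

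The next lemma uses propagation of convexity, as in Hajek [11] and El Karoui, Jeanblanc-Picqué and Shreve [7]. What matters here is that the error caused by the drift is one-sided.

**Lemma 3.2.** Let $G$ solve (2.4) on $[t_0,t]$, starting from an $\mathcal F_{t_0}$-measurable density. Let $\eta$ solve the SDE in (3.3) with $\eta(t_0)=1$, where $|c|\le\kappa$ and $\vartheta$ is any bounded deterministic function. Then, for all $x\in\mathbb R$,
$$E(\eta(t)-x)^+\le E(G(t)-x)^++\int_{t_0}^t(\theta(s)-\vartheta(s))^+\,E|\eta(s)-1|\,ds.$$

**Proof.** By uniform approximation, we may replace $(\cdot-x)^+$ by a smooth convex function $\phi$ with $|\phi'|\le1$ and bounded higher derivatives.

Let $G^{s,y}$ solve (2.4) from $y$ at time $s$, and put $w(s,y)=E\phi(G^{s,y}(t))$. The variable $G^{s,y}(t)$ is affine in $y$, with slope $e^{-\int_s^t\theta}\mathcal E(t)/\mathcal E(s)$. Hence $|w_y|\le1$ and $0\le w_{yy}\le C$. Moreover, $w$ is a classical solution of the Kolmogorov equation
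$$w_s+\theta(1-y)w_y+\tfrac12\kappa^2y^2w_{yy}=0.$$
Itô's formula gives
$$E\phi(\eta(t))-w(t_0,1)=\int_{t_0}^t\Big\{(\theta-\vartheta)E[(\eta-1)w_y(s,\eta)]+\tfrac12E[(c^2-\kappa^2)\eta^2w_{yy}(s,\eta)]\Big\}ds.$$
The second term is nonpositive. Since $E\eta=1$ and $w_y$ is nondecreasing,
$$0\le E\big[(\eta-1)(w_y(s,\eta)-w_y(s,1))\big]=E[(\eta-1)w_y(s,\eta)]\le E|\eta-1|.$$
Finally, Jensen's inequality gives $w(t_0,1)\le Ew(t_0,G(t_0))=E\phi(G(t))$. $\Box$

**Proposition 3.3.** Let $\Gamma$ solve (3.2), where $k$ is bounded and satisfies (D$_F$). Suppose there is a continuous $\theta\ge0$ such that the solution of (2.4) with $G(0)=1$ satisfies
$$\mathcal R(G(t))\ge\theta(t),\qquad0\le t\le T.$$
Then $\Gamma>0$ on $[0,T]$, and $\vartheta\ge\theta$ a.e.

**Proof.** Enlarge $L$ so that $|k|\le L$. Work on an interval $[0,t_1]$ where $M>0$, and put
$$e(t)=\sup_{x\ge0}\big\{E(\eta(t)-x)^+-E(G(t)-x)^+\big\}.$$
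This function is continuous and nonnegative.

For every event $B$ we have $\eta\mathbf 1_B\le x\mathbf 1_B+(\eta-x)^+$, whatever the sign of $\eta$. Hence, for $x\ge0$,
$$E[\eta\mathbf 1_{\{k\le r\}}]\le xF(r)+E(G-x)^++e.$$
Minimize over $x$, using (2.2). Since $k=L-\int_{-L}^L\mathbf 1_{\{k\le r\}}dr$, formula (2.1) yields
$$\vartheta=L-\int_{-L}^LE[\eta\mathbf 1_{\{k\le r\}}]\,dr\ \ge\ \mathcal R(G)-2Le\ \ge\ \theta-2Le.$$
Lemma 3.2 now gives $e(t)\le C\int_0^te(s)\,ds$. Thus $e=0$ and $\vartheta\ge\theta\ge0$. Apply (P). $\Box$

The extremal multipliers will be of the following form. The proof is in the Appendix.

**Lemma 3.4.** Let $h$ be continuous and deterministic, and let
$$dX=h(t)\,dt+\kappa X\,dW,\qquad X(0)=1.\tag{3.4}$$
For $t>0$, the law of $X(t)$ has no atoms. If in addition $h(t)<0$, then $P(X(t)<0)>0$.

## 4 Expansion of the cost functional

In this section $\sigma$ does not depend on $v$. Let $\Delta b(t,v)$ and $\Delta f(t,v)$ be the changes in $b$ and $f$ when $u^*(t)$ is replaced by $v$ and all other arguments are kept fixed. The Hamiltonian inequality of [12] then has the form
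$$\bar p(t)\,\Delta b(t,v)+\Delta f(t,v)\ge0\qquad\text{for all }v\in U,\quad dt\otimes P\text{-a.e.},\tag{MP}$$
for an adjoint process $\bar p$. The following weighted version is of a standard type. We include its proof for completeness.

**Theorem 4.1.** Assume (H1) and (H2), and let $\sigma$ be uncontrolled. If $u^*$ is optimal, then
$$p(t)\Delta b(t,v)+\Gamma(t)\Delta f(t,v)\ge0\qquad\text{for all }v\in U,\quad dt\otimes P\text{-a.e.}$$
In particular, $\Gamma>0$ implies (MP) with $\bar p=p/\Gamma$.

**Proof.** Replace $u^*$ by an admissible control $v(\cdot)$ on $E_\varepsilon=[\tau,\tau+\varepsilon]$. Let $(\tilde X,\tilde Y,\tilde Z)$ be the resulting change in the solution. Only $dt$-terms are perturbed, so the standard Lipschitz estimates give
$$\|\tilde X\|_{\mathcal S^4}+\|\tilde Y\|_{\mathcal S^4}+\|\tilde Z\|_{\mathcal H^4}\le C\varepsilon.$$

For $\psi=b,\sigma$, write
$$\mathsf L_\psi\tilde X=\psi_x\tilde X(t)+\psi_{x'}\tilde X(t-l)+\widehat E\big[\widehat\psi_\nu\widehat{\tilde X}(t)\big].$$
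Define $\mathsf L_f$ in the same way, using $\widehat f_{\mu_1}$. Taylor's formula gives
$$
\begin{aligned}
d\tilde X&=(\mathsf L_b\tilde X+\Delta b\,\mathbf 1_{E_\varepsilon}+r_1)\,dt+(\mathsf L_\sigma\tilde X+r_2)\,dW,\\
-d\tilde Y&=\big(\mathsf L_f\tilde X+f_y\tilde Y+f_z\tilde Z+\widehat E[\widehat f_{\mu_2}\widehat{\tilde Y}]+\Delta f\,\mathbf 1_{E_\varepsilon}+r_3\big)dt-\tilde Z\,dW.
\end{aligned}
$$
To estimate the remainders, put
$$\varrho_0=|\tilde X(t)|+|\tilde X(t-l)|+\|\tilde X(t)\|_2,\qquad\varrho=\varrho_0+|\tilde Y|+\|\tilde Y\|_2+|\tilde Z|.$$
By (H2),
$$|r_1|+|r_2|\le C(\varrho_0^2+\varrho_0\mathbf 1_{E_\varepsilon}),\qquad|r_3|\le C(\varrho^2+\varrho\mathbf 1_{E_\varepsilon}).$$
Therefore $\|r_1\|_{\mathcal H^2}$, $\|r_2\|_{\mathcal H^2}$ and $\|\int_0^T|r_3|\,dt\|_2$ are $O(\varepsilon^{3/2})$.

Apply Itô's formula to $\Gamma\tilde Y$ and to $p\tilde X$. Exchange the two copies in the mean-field terms, and shift time in the delayed terms. This yields
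$$
\begin{aligned}
\tilde Y(0)&=E[\Gamma(T)\tilde Y(T)]+E\int_0^T\Gamma\,(\mathsf L_f\tilde X+\Delta f\,\mathbf 1_{E_\varepsilon})\,dt+O(\varepsilon^{3/2}),\\
E[p(T)\tilde X(T)]&=E\int_0^T(p\,\Delta b\,\mathbf 1_{E_\varepsilon}-\Gamma\,\mathsf L_f\tilde X)\,dt+O(\varepsilon^{3/2}).
\end{aligned}
$$
By the terminal condition in (3.1), $E[\Gamma(T)\tilde Y(T)]=E[p(T)\tilde X(T)]+O(\varepsilon^2)$. Hence
$$0\le\tilde Y(0)=E\int_{E_\varepsilon}(p\,\Delta b+\Gamma\Delta f)\,dt+O(\varepsilon^{3/2}).$$

Lebesgue differentiation gives $E[p\Delta b+\Gamma\Delta f]\ge0$ for a.e. $t$. Given $v\in U$, use the control that equals $v$ where $p\Delta b(t,v)+\Gamma\Delta f(t,v)<0$ and equals $u^*$ elsewhere. It follows that this set is null. A countable dense subset of $U$ and continuity in $v$ finish the proof. $\Box$

The next lemma turns a negative multiplier into a failure of (MP).

**Lemma 4.2.** Let $X$ be either $W$ or a solution of (3.4). Let $\varphi(t,x)$ be measurable and bounded, with bounded $x$-derivatives of every order. Choose one of the following:

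a) $k(t)=\varphi(t,\widehat X(t))$;

b) $k(t)=\varphi(t,X(t))$.

There is a problem with $U=\{0,1\}$, satisfying all regularity assumptions of [12], in which $f_y=0$, $f_z=\kappa$ and $k$ is as chosen, along every trajectory. In case a) it is of class (M).

If its multiplier is negative on a set of positive $dt\otimes P$-measure, then optimal controls exist, and each of them strictly maximizes the Hamiltonian a.e. on that set.

**Proof.** Take $X$ as the uncontrolled state and $\Phi=0$. In the two cases, take respectively
$$f=\kappa z+\varphi(t,x)\,\chi\Big(\int\hat y\,\mu(d\hat x,d\hat y)\Big)+v,\qquad f=\kappa z+\int\varphi(t,\hat x)\chi(\hat y)\,\mu(d\hat x,d\hat y)+v.$$

First let $\chi$ be the identity. Remove the term $\kappa z$ by Girsanov's theorem. The remaining generator is bounded, and
$$\|Y(t)\|_\infty\le\int_t^T\big(1+\|\varphi\|_\infty\|Y(s)\|_\infty\big)ds.$$
Thus $|Y|\le C_0:=Te^{T\|\varphi\|_\infty}$ for every control.

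Now choose $\chi\in C_c^\infty(\mathbb R)$ equal to the identity on $[-C_0-1,C_0+1]$. The solutions are unchanged by uniqueness, and all required derivatives of $f$ are bounded.

Itô's formula for $\Gamma Y^v$ gives the exact identity
$$J(v)=E\int_0^T\Gamma(t)v(t)\,dt.\tag{4.1}$$
Hence $\mathbf 1_{\{\Gamma<0\}}$ is optimal, and every optimal control equals $1$ a.e. on $\{\Gamma<0\}$. Since $b$ and $\sigma$ are uncontrolled, the Hamiltonian at $v=1$ exceeds that at $v=0$ by $1$, whatever the adjoint processes are. $\Box$

We call a problem from Lemma 4.2 whose multiplier is negative on a set of positive measure a **counterexample**. It does not use the delayed state, so it is available for every $l$.

## 5 Stochastic maximum principle

### 5.1 General dependence on the law

**Theorem 5.1.** If $F(0-)>0$, then for every $T>0$ there is a counterexample satisfying (D$_F$).

**Proof.** Choose $\delta>0$ with $F(-\delta)>0$. Choose $R>0$ so that $P(W_t<-R)\le F(-\delta)$ for all $t\le T$. Let $\varphi:\mathbb R\to[-\delta,L]$ be smooth, equal to $-\delta$ on $(-\infty,-R-1]$ and equal to $L$ on $[-R,\infty)$. Then $k(t)=\varphi(W_t)$ satisfies (D$_F$).

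Use Lemma 4.2 b) with $X=W$. Here $M(t)=E\Gamma(t)=\exp\int_0^tE\varphi(W_s)\,ds>0$, and
$$\frac{\Gamma(t)}{\mathcal E(t)}=1+\int_0^t\varphi(W_s)M(s)\,e^{-\kappa W_s+\kappa^2s/2}\,ds.$$
The right side is a continuous functional of the Brownian path. Evaluate it on the path $s\mapsto-Ns$. The integrand is bounded above uniformly in $N$, and it tends to $-\infty$ for each $s>0$ as $N\to\infty$. The functional is therefore negative for large $N$.

Wiener measure has full support, so $P(\Gamma(t)<0)>0$ for every $t>0$. $\Box$

Thus an arbitrarily small and rare negative part of $k$ can reverse the principle, however large $k$ is elsewhere.

### 5.2 Dependence through the mean

Since $\mathcal R$ is Lipschitz, the McKean–Vlasov equation
$$dX=\mathcal R(X(t))\,dt+\kappa X\,dW,\qquad X(0)=1,\tag{5.1}$$
has a unique solution on $[0,\infty)$. The function $h(t)=\mathcal R(X(t))$ is continuous. Define
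$$T_F=\inf\{t\ge0:h(t)<0\}\in[0,\infty].$$
Since $h(0)$ is the mean of $F$, we have $T_F>0$ whenever that mean is positive.

**Theorem 5.2.**

i) If $T\le T_F$, every problem of class (M) satisfying (H1), (H2) and (D$_F$) has $\Gamma>0$ on $[0,T]$. If $\sigma$ is uncontrolled, (MP) holds with $\bar p=p/\Gamma$.

ii) If $T>T_F$, there is a counterexample of class (M) satisfying (D$_F$).

**Proof.** i) Up to time $T_F$ we have $EX\ge1$. Put
$$G=X/EX,\qquad\theta=h/EX\ge0.\tag{5.2}$$
Then $G$ solves (2.4), and $\mathcal R(G)=\theta$ by homogeneity. Apply Proposition 3.3 and Theorem 4.1.

ii) Let $F_t$ be the distribution function of $X(t)$, and put
$$\varphi(t,x)=F^{-1}(1-F_t(x)).\tag{5.3}$$
This function is bounded, measurable and nonincreasing in $x$. By Lemma 3.4, $F_t(X(t))$ is uniformly distributed for $t>0$. Therefore $\varphi(t,X(t))$ has law $F$, and
$$E[\varphi(t,X(t))X(t)]=\mathcal R(X(t))=h(t).$$
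So $X$ itself solves (3.2), with $c=\kappa$ and $k=\varphi(t,X(t))$. Since $h<0$ on a subinterval of $(0,T)$, Lemma 3.4 gives $E\int_0^TX^-dt>0$.

It remains to smooth $\varphi$. Let $j$ be a smooth probability density supported in $(0,1)$, and set
$$\varphi_n(t,x)=\int_0^1\varphi(t,x-u/n)\,j(u)\,du.$$
Each $\varphi_n$ meets the requirements of Lemma 4.2. Monotonicity gives $\varphi_n\ge\varphi$, so (D$_F$) is preserved.

For fixed $t$, we have $\varphi_n(t,x)\to\varphi(t,x)$ outside a countable set of $x$. As $X(t)$ has no atoms, $\varphi_n(t,X(t))\to\varphi(t,X(t))$ in $L^2$. By Lemma 3.1, the multipliers $\Gamma_n$ of the problems in Lemma 4.2 a) converge to $X$. Hence $E\int_0^T\Gamma_n^-\,dt>0$ for large $n$. $\Box$

**Theorem 5.3.** Suppose $F(0-)>0$. Then $T_F=\infty$ if and only if $\mathcal R(D_\theta)\ge\theta$ for some $\theta>0$. Equivalently, (1.3) holds for some $\alpha>0$.

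**Proof.** Suppose $\mathcal R(D_{\theta_0})\ge\theta_0>0$. By Lemma 2.1, the constant $\theta_0$ satisfies the hypothesis of Proposition 3.3 on every horizon. We have just seen that $X$ solves (3.2) with a kernel of law $F$. Hence $h\ge\theta_0EX>0$, first a.e. and then everywhere by continuity. So $T_F=\infty$.

Conversely, suppose $T_F=\infty$. Then $G$ and $\theta$ in (5.2) are defined for all times, and $0\le\theta=\mathcal R(G)\le L$. Put
$$\bar\theta=\limsup_{t\to\infty}\theta(t).$$
Fix $\theta'>\bar\theta$, and choose $t_0$ such that $\theta\le\theta'$ on $[t_0,\infty)$. Apply Lemma 3.2 with $\vartheta\equiv\theta'$ and $c\equiv\kappa$. The integral term vanishes, so
$$E(G^{\theta'}(t-t_0)-x)^+\le E(G(t)-x)^+\qquad\text{for all }x.$$
By (2.3),
$$\theta(t)=\mathcal R(G(t))\le\mathcal R(G^{\theta'}(t-t_0)).$$
Let $t\to\infty$. Lemma 2.1 i) gives
$$\bar\theta\le\mathcal R(D_{\theta'})\qquad\text{for every }\theta'>\bar\theta.$$

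If $\bar\theta=0$, Lemma 2.1 ii) would give $F^{-1}(0)\ge0$, contrary to $F(0-)>0$. Thus $\bar\theta>0$. Letting $\theta'\downarrow\bar\theta$ gives $\mathcal R(D_{\bar\theta})\ge\bar\theta$. $\Box$

### 5.3 Conditions on two moments

Fix $m,\varsigma>0$ and put
$$\Psi(V)=\kappa^2(1+V)-2V(m-\varsigma\sqrt V),\qquad m_c=\tfrac12\kappa^2+\tfrac32(\kappa\varsigma)^{2/3}.$$
For $V>0$,
$$\frac{\Psi(V)}{2V}=\frac{\kappa^2}{2}+\frac{\kappa^2}{2V}+\varsigma\sqrt V-m.$$
The minimum of this expression is $m_c-m$, attained at $\sqrt V=(\kappa^2/\varsigma)^{1/3}$. So $\Psi$ has a zero exactly when $m\ge m_c$, and every zero lies in $(0,m^2/\varsigma^2)$. Define
$$T_{m,\varsigma}=\int_0^{m^2/\varsigma^2}\frac{dV}{\Psi(V)}\quad\text{if }m<m_c,\qquad T_{m,\varsigma}=\infty\quad\text{if }m\ge m_c.$$

**Theorem 5.4.** Consider problems of class (M) satisfying (H1), (H2) and
$$Ek(t)\ge m,\qquad\operatorname{Var}k(t)\le\varsigma^2\qquad\text{for a.e. }t.\tag{5.4}$$

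i) If $T\le T_{m,\varsigma}$, then $\Gamma>0$ on $[0,T]$. If $\sigma$ is uncontrolled, (MP) holds with $\bar p=p/\Gamma$.

ii) If $T>T_{m,\varsigma}$, there is a counterexample of class (M) satisfying (5.4).

In particular, (5.4) suffices on all horizons if and only if $m\ge m_c$.

**Proof.** i) Let $V=\operatorname{Var}\eta$ on an interval where $M>0$. The Cauchy–Schwarz inequality and (3.3) give
$$\vartheta=Ek+\operatorname{Cov}(k,\eta)\ge m-\varsigma\sqrt V,\qquad\dot V=E[c^2\eta^2]-2\vartheta V\le\Psi(V).\tag{5.5}$$
The function $\Psi$ is $C^1$ on $[0,\infty)$. Hence $V\le\bar V$, where $\bar V$ solves $\dot{\bar V}=\Psi(\bar V)$ with $\bar V(0)=0$.

If $m<m_c$, then $\bar V$ first reaches $m^2/\varsigma^2$ at time $T_{m,\varsigma}$. If $m\ge m_c$, it stays below the first zero of $\Psi$. In both cases $\vartheta\ge0$ for $t\le T$. Apply (P) and Theorem 4.1.

ii) Write $\operatorname{sd}$ for the standard deviation. Solve (3.4) with
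$$h(t)=m\,EX(t)-\varsigma\operatorname{sd}X(t).$$
This is a McKean–Vlasov equation whose drift is Lipschitz on $L^2$, so it has a global solution. By Lemma 3.4, $\operatorname{sd}X(t)>0$ for $t>0$. Put
$$k(t)=m-\varsigma\,\frac{X(t)-EX(t)}{\operatorname{sd}X(t)}.$$
Then $k$ is bounded in $L^2$ and $E[kX]=h$. So $X$ solves (3.2) with $c=\kappa$.

Both inequalities in (5.5) are equalities as long as $EX>0$. By the argument in i), $EX\ge1$ up to $T_{m,\varsigma}$. Just after that time, $EX$ is still positive and $V=\bar V>m^2/\varsigma^2$, so $h<0$. Lemma 3.4 gives $E\int_0^TX^-dt>0$.

Let $\chi_n(x)=n\tanh(x/n)$ and
$$\varphi_n(t,x)=m-\varsigma\,\frac{\chi_n(x)-E\chi_n(X(t))}{\operatorname{sd}X(t)+1/n}.$$
These functions meet the requirements of Lemma 4.2. Since $\chi_n$ is 1-Lipschitz, $\varphi_n(t,X(t))$ satisfies (5.4). It converges to $k(t)$ in $L^2$ for every $t>0$. Lemmas 3.1 and 4.2 a) give a counterexample for large $n$. $\Box$

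However small the permitted variance $\varsigma^2>0$ is, the mean must therefore exceed $\kappa^2/2$ to cover all horizons.

Outside class (M), Theorem 5.1 rules out a relaxation of the form (D$_F$). A condition on the law of $k$ for each fixed $\omega$ can still allow negative values.

**Proposition 5.5.** Assume (H1) and (H2). Suppose that at each time $f_y$ lies in a deterministic interval of length $\lambda$, and that
$$\widehat E|k(t)-m|^2\le\varsigma^2\qquad dt\otimes P\text{-a.e.}$$
If $m>\kappa^2+2\lambda+2\varsigma$, then $\Gamma>0$ on every horizon.

**Proof.** Let $t_1$ be the first time at which $\|\Gamma\|_2\ge\sqrt2\,E\Gamma$. Before $t_1$, put
$$\eta=\Gamma/E\Gamma,\qquad N=E\eta^2<2,\qquad g=\widehat E[k\widehat\eta].$$
Then $|g-m|\le\varsigma\sqrt N\le m$, so $g\ge0$. Variation of constants in (1.2) shows that $\Gamma>0$ on $[0,t_1\wedge T]$.

On this interval Itô's formula gives
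$$
\begin{aligned}
\dot N&=E[f_z^2\eta^2]+2\big(E[f_y\eta^2]-NE[f_y\eta]\big)+2E[g(\eta-N)]\\
&\le(\kappa^2+2\lambda)N-2m(N-1)+2\varsigma N\sqrt{N-1}.
\end{aligned}
$$
Here we used $E(\eta-N)^2=N(N-1)$. At $N=2$ the right side equals $2(\kappa^2+2\lambda+2\varsigma-m)<0$. So $N$ cannot reach $2$, and there is no such time $t_1\le T$. $\Box$

## 6 Application to finance

Consider an investor whose recursive utility responds to the average utility in the population:
$$-dY=\big(C(t)-\rho Y+g(t,Z,EY)\big)dt-Z\,dW,\qquad Y(T)=\xi.\tag{6.1}$$
Here $C\in\mathcal H^2$ is the instantaneous utility of consumption, $\xi\in L^2$ is the utility of terminal wealth, and $\rho$ is a constant discount rate. The dependence on $Z$ can describe subjective beliefs or the ambiguity aversion of Chen and Epstein [5].

Call the utility *monotone* if $Y(0)$ is nondecreasing in $(C,\xi)$. The next result is a comparison theorem at time zero that does not require monotonicity in the mean.

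**Corollary 6.1.** Let $g(t,\omega,z,\bar y)$ be progressively measurable, $\kappa$-Lipschitz in $z$ and uniformly Lipschitz in $\bar y$, with $g(\cdot,0,0)\in\mathcal H^2$. Suppose that $g-\underline k(t)\bar y$ is nondecreasing in $\bar y$ for some adapted process $\underline k$ satisfying (D$_F$).

If $T\le T_F$, the utility is monotone. If $T>T_F$, monotonicity fails for $g=\kappa z+\underline k(t)\bar y$ with a suitable $\underline k$ that has law $F$ at every $t>0$.

**Proof.** Linearize the difference of two solutions by difference quotients, $c$ in $z$ and $k$ in $\bar y$. Set $c=0$, respectively $k=L$, when the denominator vanishes. Then $|c|\le\kappa$, and $k$ is bounded and satisfies (D$_F$). With $\Gamma$ from (3.2), Itô's formula gives
$$Y^1(0)-Y^2(0)=E\Big[e^{-\rho T}\Gamma(T)(\xi^1-\xi^2)+\int_0^Te^{-\rho t}\Gamma(t)(C^1-C^2)\,dt\Big].$$
For $T\le T_F$, Proposition 3.3 with (5.2) gives $\Gamma>0$.

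For $T>T_F$, take $\underline k=\varphi(t,X(t))$ from (5.3). The same identity then holds with $\Gamma=X$. Increasing $C$ on $\{X<0\}$ lowers $Y(0)$. $\Box$

Suppose now that $g=g_0(z)+k(t)\bar y$, where $g_0$ is $\kappa$-Lipschitz and $k$ is adapted. At each time the investor is either altruistic, with $k=A>0$, or envious, with $k=-\delta<0$. Assume that the probability of envy never exceeds $\pi\in(0,1)$.

**Corollary 6.2.** With $\alpha=2\theta/\kappa^2$, put
$$\pi^*=\sup_{0<\theta<A}I_{\alpha+1}\Big(I_\alpha^{-1}\Big(\frac{A-\theta}{A+\delta}\Big)\Big).$$
If $\pi<\pi^*$, every such utility is monotone on every horizon. If $\pi>\pi^*$, monotonicity fails for some $g_0$, $k$ and $T$. For fixed $A$ and $\kappa$,
$$\pi^*=\delta^{-1-\kappa^2/(2A)+o(1)}\qquad\text{as }\delta\to\infty.$$

**Proof.** Let $F$ have mass $\pi$ at $-\delta$ and mass $1-\pi$ at $A$. Then
$$\mathcal R(D_\theta)=A-(A+\delta)\Lambda_{D_\theta}(\pi).$$
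The identity $E[\alpha\gamma_{\alpha+1}^{-1};\gamma_{\alpha+1}\le x]=I_\alpha(x)$ gives $\Lambda_{D_\theta}=I_\alpha\circ I_{\alpha+1}^{-1}$. The first two assertions follow from Theorem 5.3 and Corollary 6.1.

As $x\downarrow0$, $I_\alpha(x)$ is asymptotic to a constant multiple of $x^\alpha$. Hence $\Lambda_{D_\theta}^{-1}(y)\sim c_\theta\,y^{1+1/\alpha}$ as $y\downarrow0$. For each fixed $\theta<A$ and large $\delta$, this gives
$$\pi^*\ge c\,\delta^{-1-\kappa^2/(2\theta)}.$$

For the upper bound, apply Lemma 3.2 with $\eta=G^A$ and $G=G^\theta$, and let $t\to\infty$. By (2.3), $\Lambda_{D_\theta}\ge\Lambda_{D_A}$ for $\theta<A$. Therefore
$$\pi^*\le\Lambda_{D_A}^{-1}\Big(\frac A{A+\delta}\Big)\le c'\,\delta^{-1-\kappa^2/(2A)}.$$
Let $\theta\uparrow A$ in the exponent of the lower bound. $\Box$

The naive requirement $Ek\ge0$ would allow a probability of envy of order $\delta^{-1}$. Dependence of the generator on $z$ raises the exponent by exactly $\kappa^2/(2A)$.

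## 7 Appendix: proof of Lemma 3.4

Variation of constants gives
$$X(t)=\mathcal E(t)\Big(1+\int_0^th(s)\,e^{-\kappa W_s+\kappa^2s/2}\,ds\Big).\tag{7.1}$$

On $[0,t]$, write $W_s=B_s+s\zeta$, where the Gaussian variable $\zeta=W_t/t$ is independent of the Brownian bridge $B$. For fixed $B$, the right side of (7.1) is real analytic in $\zeta$. As $\zeta\to+\infty$, the bracket tends to $1$ and $\mathcal E(t)\to\infty$. The function is therefore not constant, and its level sets are countable. Hence $X(t)$ has no atoms.

Suppose $h(t)<0$. Then $h<0$ on some interval $[s_1,s_2]\subset(0,t)$. Let $\psi\ge0$ be continuous, not identically zero, and supported in this interval. The bracket in (7.1) is a continuous functional of the path. On the path $-N\psi$ it tends to $-\infty$ as $N\to\infty$. It is thus negative on a nonempty open set of paths, and this set has positive Wiener measure. $\Box$

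## References

[1] N. Agram, E. E. Røse (2014), *Optimal control of forward-backward mean-field stochastic delayed systems*, arXiv:1412.5291.

[2] J.-P. Bouchaud, M. Mézard (2000), *Wealth condensation in a simple model of economy*, Physica A **282**: 536–545.

[3] R. Buckdahn, J. Li, Y. Li, Y. Wang (2024), *A global stochastic maximum principle for mean-field forward-backward stochastic control systems with quadratic generators*, arXiv preprint.

[4] R. Buckdahn, J. Li, S. Peng (2009), *Mean-field backward stochastic differential equations and related partial differential equations*, Stoch. Proc. Appl. **119**: 3133–3154.

[5] Z. Chen, L. Epstein (2002), *Ambiguity, risk, and asset returns in continuous time*, Econometrica **70**: 1403–1443.

[6] D. Dufresne (1990), *The distribution of a perpetuity, with applications to risk theory and pension funding*, Scand. Actuar. J.: 39–79.

[7] N. El Karoui, M. Jeanblanc-Picqué, S. Shreve (1998), *Robustness of the Black and Scholes formula*, Math. Finance **8**: 93–126.

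[8] E. Farhi, I. Werning (2007), *Inequality and social discounting*, J. Polit. Econ. **115**: 365–402.

[9] G. Guatteri, F. Masiero, L. Wessels (2025), *Peng's maximum principle for stochastic delay differential equations of mean-field type*, arXiv:2512.00934.

[10] H. Guo, J. Xiong, J. Zheng (2017), *Stochastic maximum principle for generalized mean-field delay control problem*, arXiv:1708.03622.

[11] B. Hajek (1985), *Mean stochastic comparison of diffusions*, Z. Wahrsch. Verw. Gebiete **68**: 315–329.

[12] T. Hao, Q. Meng (2017), *Global maximum principle for mean-field forward-backward stochastic systems with delay and application to finance*, arXiv:1705.08084.

[13] M. Hu (2017), *Stochastic global maximum principle for optimization with recursive utilities*, Probab. Uncertain. Quant. Risk **2**(1): 1–20.

[14] F. Li (2026), *A global stochastic maximum principle for delayed forward-backward stochastic control systems*, arXiv:2601.14138.

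[15] J. Li, H. Liang, X. Zhang (2018), *General mean-field BSDEs with continuous coefficients*, J. Math. Anal. Appl. **466**: 264–280.

[16] W. Meng, J. Shi, T. Wang, J.-F. Zhang (2023), *A general maximum principle for optimal control of stochastic differential delay systems*, arXiv:2302.03339.

[17] S. Peng (1993), *Backward stochastic differential equations and applications to optimal control*, Appl. Math. Optim. **27**: 125–144.

[18] R. T. Rockafellar, S. Uryasev (2002), *Conditional value-at-risk for general loss distributions*, J. Banking Finance **26**: 1443–1471.
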